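# Counting Markov Equivalent Chain Graphs Consistent with Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain graphs extend directed acyclic graphs (DAGs) with undirected edges, which can model feedback. We count the members of a Markov equivalence class of chain graphs, in the Lauritzen–Wermuth–Frydenberg interpretation, that avoid a given set of forbidden arrows. For every class containing a DAG, we give a fully polynomial randomized approximation scheme (FPRAS) and an almost uniform sampler, with no restriction on the forbidden arrows. For other classes, the running time also depends polynomially on the number of maximal cliques. For classes containing a DAG, we also count exactly in time $3^h\,\mathrm{poly}(n)$, where $h$ is the largest number of vertices in one clique out of which some arrow is forbidden.

The main tool is a new rapid mixing argument. It gives an FPRAS for the number of rankings with ties that extend an arbitrary $n$-element partial order, and for its order polynomial at integers $n/\log n\le m\le\mathrm{poly}(n)$. We also show that approximate counting of chain graphs is NP-hard for unrestricted classes, or when arrows can be required.

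## 1 Introduction

A causal graph usually cannot be recovered from observational data, because several graphs encode the same conditional independences. These graphs form a Markov equivalence class. Its size measures how much the data leave undecided.

For DAGs, Wienöbst, Bannach and Liśkiewicz (2023) compute this size in polynomial time. They also show that counting becomes #P-hard in the presence of *background knowledge* (Meek, 1995), which fixes the directions of some edges. Sharma (2023) solves that problem in time $O(k!\,k^2n^4)$. Here $k$, the *max-clique-knowledge*, measures the amount of knowledge inside a single clique.

**Counting when feedback is possible.** These results assume that every dependence has a direction. Chain graphs (Lauritzen and Wermuth, 1989; Frydenberg, 1990) drop this assumption. They include both DAGs and undirected graphs, and their undirected edges can represent feedback in equilibrium (Lauritzen and Richardson, 2002). The same data then have more explanations: the path $a-b-c$ is equivalent to three DAGs, but to eight chain graphs.

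On a complete graph, a DAG is a linear order, whereas a chain graph is a ranking with ties, or *weak order*. So counting chain graphs under background knowledge includes counting the weak orders that extend a partial order. Linear extensions can be counted approximately by computing the volume of a polytope. Weak orders correspond to lattice points of that polytope, on a grid too coarse for the volume to approximate their number.

### 1.1 Our Contributions

The input is a chain graph $H$ on $n$ vertices and a set $\mathcal K$ of statements $u\to v$. We use Sharma's definition of consistency for partially directed graphs: the statement permits $u\to v$ and $u-v$, and forbids $v\to u$.

**Main result.** If the class of $H$ contains a DAG, we approximately count and sample its consistent members in polynomial time, for every $\mathcal K$ (Theorem 3.2). The same holds for any class whose skeleton has polynomially many maximal cliques. For classes containing a DAG we also give an exact fixed-parameter algorithm, which is polynomial when $\mathcal K$ is empty (Theorem 3.3).

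**Rankings with ties.** The approximation rests on an FPRAS for the weak orders extending any partial order (Theorem 3.4). We give each element an integer height and change one height at a time. Started from zero, this walk always has a decreasing density. We show that a decreasing function is nearly constant if inserting an empty level barely changes it. The effect of these insertions is bounded by the upward drift of the walk, whose sum over all time is polynomial.

**Discussion.** Theorem 3.5 explains the hypotheses. In particular, Sharma's parameter does not suffice for chain graphs: exact counting is #P-hard already at $k=2$. Our parameter $h$ differs from $k$ in that it also sees statements entering a clique from outside. We have not optimized the polynomials, and we report no experiments.

### 1.2 Related Work

Frydenberg (1990) characterized the equivalence of chain graphs. Studený, Roverato and Štěpánová (2009) move within a class by merging and splitting components, and Lemma A.1 is close to their criterion. Sonntag, Peña and Gómez-Olmedo (2015) estimate average class sizes by simulation. We know of no earlier polynomial-time method for counting the chain graphs equivalent to a given DAG.

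Our rule against double counting adapts the forbidden prefixes of Wienöbst et al. and Sharma. We combine it with clique separators (Tarjan, 1985) and the union estimator of Karp, Luby and Madras (1989). The language of tubes comes from Carr and Devadoss (2006).

Counting linear extensions is #P-complete (Brightwell and Winkler, 1991). It has an FPRAS (Dyer, Frieze and Kannan, 1991; Karzanov and Khachiyan, 1991; Bubley and Dyer, 1999). The lattice-point sampler of Kannan and Vempala (1997) needs a large inscribed ball, so it reaches the order polynomial only at arguments superlinear in $n$. At argument $2$, approximation is equivalent to approximately counting bipartite independent sets (Dyer, Goldberg, Greenhill and Jerrum, 2004). Tandon (2026) computes linear extension counts and order polynomials exactly in time $2^{o(n)}$.

We know of no earlier FPRAS for weak orders extending a partial order. The monotonicity of the density of a walk started from an extreme state is a known idea; see Peres and Winkler (2013).

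## 2 Preliminaries

**Notation.** For a vertex set $D$, let $N(D)$ be the set of its neighbors outside $D$. Brackets, as in $G[D]$ or $\mathcal K[D]$, denote restriction. The empty set is a clique. A *chain* of sets is a possibly empty family totally ordered by inclusion.

An *$\varepsilon$-estimate* is correct within a factor $e^{\pm\varepsilon}$ with probability at least $3/4$. Taking medians makes the failure probability exponentially small. An *$\varepsilon$-sample* has total variation distance at most $\varepsilon$ from uniform. Throughout, $0<\varepsilon\le1$.

**Chain graphs.** Two vertices are joined by at most one edge, either a *line* $u-v$ or an *arrow* $u\to v$. A *chain graph* has no semi-directed cycle, that is, no cycle that contains an arrow and traverses all its arrows forwards. Its *chain components* are the connected components of its lines, and they can be ordered topologically. The set $\mathrm{pa}(\tau)$ consists of the vertices with an arrow into the component $\tau$. A *complex* is an induced subgraph $a\to v_1-\dots-v_j\leftarrow b$ with $j\ge1$.

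**Markov equivalence classes.** Equivalence is in the Lauritzen–Wermuth–Frydenberg sense unless stated otherwise. We use two theorems of Frydenberg (1990).

- Two chain graphs are equivalent exactly when they have the same skeleton and the same complexes.
- The class of $H$ has a *largest* member $H^*$, all of whose arrows occur in every member.

Let $\mu$ be the largest number of maximal cliques in a chain component of $H^*$. An induced subgraph has no more maximal cliques than the whole graph, so $\mu$ is at most the corresponding number for the skeleton.

If the class contains a DAG, the chain components of $H^*$ are chordal, and so $\mu\le n$. Indeed, a chordless cycle of length at least four in a component would give the DAG a complex that $H^*$ lacks.

**Background knowledge.** The set $\mathcal K$ consists of ordered pairs $u\to v$ of adjacent vertices, and $v$ is the *head* of the pair. A chain graph is *consistent* with $\mathcal K$ if it has no arrow $v\to u$ with $u\to v\in\mathcal K$. Including both $u\to v$ and $v\to u$ requires a line.

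The *max-clique-knowledge* $k$ is the maximum, over cliques $C$, of the number of endpoints of pairs in $\mathcal K[C]$. The parameter $h$ is the maximum number of vertices of a clique that are heads of pairs in $\mathcal K$.

**Weak orders.** A *weak order* is an ordered partition into nonempty blocks. It *extends* a digraph $P$ if no arc points to an earlier block. Let $W_j(P)$ count these extensions with $j$ blocks, and let $W(P)=\sum_jW_j(P)$.

The *order polynomial* $\Omega_P(m)$ counts maps $x$ into $\{0,\dots,m-1\}$ with $x_u\le x_v$ for every arc $u\to v$. Thus
$$\Omega_P(m)=\sum_j W_j(P)\binom mj. \tag{1}$$
Contracting the strongly connected components of $P$ changes none of these numbers. A *down-set* contains the tail of every arc whose head it contains.

**The FKG inequality** (Fortuin, Kasteleyn and Ginibre, 1971). Suppose a distribution on a finite sublattice of $\mathbb N^n$ satisfies $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$. Then any two increasing functions are nonnegatively correlated. By truncation, this also holds for bounded functions on infinite sublattices.

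**Separators and cliques.** A *clique separator* of a connected graph is a clique whose removal leaves at least two components. A connected graph without one is *prime*. We use three standard facts.

- A smallest clique separator can be found in polynomial time (Tarjan, 1985; Berry, Pogorelcnik and Simonet, 2010).
- Maximal cliques can be listed in polynomial time per clique (Tsukiyama et al., 1977).
- The maximal cliques of a chordal graph can be arranged, in polynomial time, in a *clique tree*. Those containing any given clique form a subtree (Blair and Peyton, 1993).

## 3 Main Result

**Problem 3.1 (Counting consistent chain graphs).**
**INPUT:** A chain graph $H$ on $n$ vertices and background knowledge $\mathcal K$.
**OUTPUT:** The number $\#\mathrm{CG}(H,\mathcal K)$ of chain graphs equivalent to $H$ and consistent with $\mathcal K$.

**Theorem 3.2 (Main result).** *In time $\mathrm{poly}(n,\mu,1/\varepsilon)$ one can compute an $\varepsilon$-estimate of $\#\mathrm{CG}(H,\mathcal K)$ and, if this number is nonzero, draw an $\varepsilon$-sample from the graphs counted. In particular, the time is $\mathrm{poly}(n,1/\varepsilon)$ if the class of $H$ contains a DAG.*

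**Theorem 3.3.** *Suppose the chain components of $H^*$ are chordal, as they are when the class contains a DAG. Then $\#\mathrm{CG}(H,\mathcal K)$ can be computed exactly in time $3^h\,\mathrm{poly}(n)$.*

**Theorem 3.4.** *For any digraph $P$ on $n\ge1$ vertices, an $\varepsilon$-estimate and an $\varepsilon$-sample can be obtained*

1. *for the weak orders extending $P$, in time $\mathrm{poly}(n,1/\varepsilon)$;*
2. *for the maps counted by $\Omega_P(m)$, where $m\ge1$, in time $\mathrm{poly}(n,m,2^{n/m},1/\varepsilon)$.*

**Theorem 3.5.** *Problem 3.1 is #P-hard even when $H$ is an undirected chordal graph and $k=2$. Approximation within a factor $2$ is NP-hard in each of these settings:*

1. *$H$ is an arbitrary undirected graph and $\mathcal K=\varnothing$.*
2. *Each statement $u\to v$ requires that arrow, $H$ is undirected and chordal, and $k=2$.*
3. *Equivalence is in the Andersson–Madigan–Perlman (AMP) sense, $H$ is a DAG with triangle-free skeleton, and $\mathcal K=\varnothing$.*

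Both algorithms for Problem 3.1 begin with a reduction to undirected graphs.

**Definition 3.6.** A *tube* of a graph $G$ is a nonempty connected vertex set $D$ for which $N(D)$ is a clique. It is *$\mathcal K$-closed* if $u\in D$ and $u\to v\in\mathcal K$ imply $v\in D$. Two tubes are *compatible* if they are nested, or if they are disjoint and nonadjacent. A *tubing* is a possibly empty set of pairwise compatible tubes.

**Problem 3.7 (Counting tubings).**
**INPUT:** A connected graph $G$ carrying knowledge $\mathcal K$, and a clique $A$.
**OUTPUT:** The size $w(G,A)$ of the set $\mathcal T(G,A)$ of tubings whose tubes are $\mathcal K$-closed and disjoint from $A$.

For a chain component $\tau$, let $G_\tau$ be the skeleton induced on $\tau\cup\mathrm{pa}(\tau)$, with $\mathrm{pa}(\tau)$ made into a clique. It carries the knowledge $\mathcal K[\tau]$.

**Proposition 3.8.** *The graph $H^*$ is computable in polynomial time. If it is inconsistent with $\mathcal K$, then $\#\mathrm{CG}(H,\mathcal K)=0$. Otherwise*
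$$\#\mathrm{CG}(H,\mathcal K)=\prod_\tau \tfrac12\,w\bigl(G_\tau,\mathrm{pa}(\tau)\bigr),$$
*where $\tau$ ranges over the chain components of $H^*$. Independent uniform tubings, one for each factor, can be converted in polynomial time into a uniform consistent chain graph.*

The proof is in Supplementary Section A. Section 4 reduces Problem 3.7 to weak orders, and Section 5 analyzes the resulting algorithms.

## 4 The Algorithm

Suppose that $G$, with vertex set $V$, is not prime. Let $S$ be a smallest clique separator. Every component of $G-S$ has neighborhood exactly $S$, since that neighborhood is itself a clique separator.

Divide these components into two nonempty groups with unions $U_1$ and $U_2$. Put $V_i=U_i\cup S$ and $G_i=G[V_i]$. Let $B_i\subseteq S$ be the set of heads of pairs in $\mathcal K$ that go from $U_i$ to $S$. We give the smaller graphs the following knowledge, omitting loops:
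$$G_1:\ \mathcal K[V_1]\cup(S\times B_2),\qquad G_2:\ \mathcal K[V_2]\cup(S\times B_1),\qquad G[S]:\ \mathcal K[S]\cup\bigl(S\times(B_1\cup B_2)\bigr).$$
No new vertex becomes a head.

A tubing of $G$ has *type 1* if each of its tubes that meets $S$ contains $U_2$. It has *type 2* if each such tube contains $U_1$.

**Lemma 4.1.** *Every tubing has type 1 or type 2. For $A\subseteq V_1$, the members of $\mathcal T(G,A)$ of type 1 are in bijection with $\mathcal T(G_1,A)\times\mathcal T(G_2,S)$. The symmetric statement holds for type 2.*

*Consequently, with $a=w(G_1,S)$ and $b=w(G_2,S)$, every clique $A\subseteq V_1$ satisfies*
$$w(G,A)=\begin{cases}b\,w(G_1,A)&\text{if }A\not\subseteq S,\\ b\,w(G_1,A)+a\,w(G_2,A)-ab\,w(G[S],A)&\text{if }A\subseteq S.\end{cases}\tag{2}$$

*Proof.* Let a tube $D$ meet $S$. The clique $N(D)$ misses some $U_i$. Every component of $G[U_i]$ contains a neighbor of $D\cap S$, so it lies entirely in $D$. Thus $D$ contains $U_1$ or $U_2$. The tubes of a tubing that meet the clique $S$ are nested, so the smallest of them determines a type. If there are none, the tubing has both types.

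For a tube $D$ of $G_1$, define
$$\iota(D)=\begin{cases}D\cup U_2&\text{if $D$ meets $S$},\\ D&\text{otherwise.}\end{cases}$$
This set is connected and has the same neighborhood as $D$, because a set that meets $S$ is adjacent to the rest of $S$. Conversely, deleting $U_2$ from a tube that meets $S$ leaves it connected: excursions into $U_2$ can be shortcut inside $S$.

So $\iota$ is a bijection onto the tubes of $G$ that either lie in $U_1$, or meet $S$ and contain $U_2$. It preserves compatibility in both directions. The added pairs $S\times B_2$ make $D$ closed exactly when $\iota(D)$ is closed.

The remaining tubes of a type 1 tubing lie in $U_2$. They are the tubes of $G_2$ that avoid $S$, and each is compatible with every $\iota(D)$. This proves the bijection.

If $A$ meets $U_1$, no tube avoiding $A$ contains $U_1$, so every tubing has type 1. If $A\subseteq S$, consider the tubings of both types. Their tubes meeting $S$ have the form $Y\cup U_1\cup U_2$, where $Y$ is a closed tube of $G[S]$. Their other tubes are chosen independently in $U_1$ and $U_2$. There are therefore $ab\,w(G[S],A)$ of them, which gives (2). ∎

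Repeating the split produces a binary *decomposition tree* with prime leaves. The tree and the knowledge at its nodes do not depend on $A$.

**Observation 4.2.** *Separator sizes do not decrease down the tree, and there are at most $n$ leaves. For each pair $(G,A)$ reached from $(G_\tau,\mathrm{pa}(\tau))$ through (2), the graph $G-A$ is an induced subgraph of $H^*[\tau]$.*

*Proof.* A clique separator of $G_i$ leaves some component disjoint from the clique $S$, so it also separates $G$. This gives the first claim.

By induction, a graph with no clique separator of size below $s<|V|$ has at most $|V|-s$ leaves. Indeed, its two children have at most $|U_1|+|U_2|=|V|-|S|$ leaves in total.

Finally, the property $\mathrm{pa}(\tau)\cap V\subseteq A$ passes to every pair used in (2). ∎

**Lemma 4.3.** *If $G$ is prime, complementation identifies $\mathcal T(G,A)$ with the chains of cliques $Q$ that are down-sets of $\mathcal K$ and satisfy $A\subseteq Q\ne V$.*

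*Proof.* No clique separates $G$. So every tube satisfies $D\cup N(D)=V$, and the complement of every clique $Q\ne V$ is a tube. Two tubes cannot be disjoint and nonadjacent. A tube is closed exactly when its complement is a down-set. ∎

For a prime graph $\Lambda$ and a clique $M\supseteq A$, let $\mathcal C_{\Lambda,M}$ consist of the chains from Lemma 4.3 whose members lie in $M$.

**Observation 4.4.** *Counting or sampling $\mathcal C_{\Lambda,M}$ reduces to the same task for the weak orders extending $\mathcal K[Y]$, for one set $Y\subseteq M\setminus A$.*

*Proof.* The down-sets between $A$ and $M$ are closed under union and intersection. If there is at most one, the task is trivial. Otherwise find the least one, $Q_0$, and the greatest one, $Q_1$, by reachability. The chains strictly between them correspond to the weak orders extending $\mathcal K[Q_1\setminus Q_0]$. Each of $Q_0$ and $Q_1$ may then be added or omitted freely, except that $V$ must be omitted. ∎

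The subtraction in (2) could amplify approximation errors at every level. We next remove it.

**Definition 4.5.** A tube $D$ of $G$ *crosses* a clique $R$ if $D\cap R\ne\varnothing$ and $D\cup R\ne V$. Let $\mathcal T(G,A,\mathcal R)$ consist of the tubings in $\mathcal T(G,A)$ in which every $R\in\mathcal R$ is crossed by some tube.

**Lemma 4.6.** *Let $\mathcal R$ be a chain of cliques that contain $A$ and have size at most $|S|$. Number the sides so that $V_1$ contains $A$ and all members of $\mathcal R$. Then $\mathcal T(G,A,\mathcal R)$ is in bijection with the disjoint union of*

- *$\mathcal T(G_1,A,\mathcal R)\times\mathcal T(G_2,S)$, and*
- *only if $A\subseteq S$, the set $\mathcal T(G_2,A,\mathcal R')\times\mathcal T(G_1,S)$, where $\mathcal R'=\{R\in\mathcal R:R\subseteq S\}\cup\{S\}$.*

*Proof.* Let $R\in\mathcal R$. Tubes inside $U_2$ miss $R$. A tube $D$ of $G_1$ crosses $R$ exactly when $\iota(D)$ does. An exception would need $D\cap R\ne\varnothing$, $D\cup R=V_1$ and $D\cap S=\varnothing$. These force $S\subsetneq R$, contrary to the size bound. So the first set corresponds to the tubings of type 1.

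Other tubings exist only if $A\subseteq S$, and they have type 2. A type 2 tubing fails to have type 1 exactly when its factor in $\mathcal T(G_2,A)$ has a tube $D$ crossing $S$. If $R\not\subseteq S$, then $D\cup U_1$ automatically crosses $R$: it meets $R$ in $U_1$ and misses a vertex of $U_2$. If $R\subseteq S$, the first paragraph applies with the sides exchanged. ∎

By Observation 4.2, the hypotheses on $\mathcal R$ persist down the tree. Start with $\mathcal R=\varnothing$ and apply Lemma 4.6 repeatedly to the first factor. Each leaf $\Lambda$ that is reached receives:

- a chain $\mathcal R_\Lambda$ of cliques to be crossed;
- a list $\mathrm{Sib}(\Lambda)$ of pairs $(G',S')$, one for each sibling $G'$ of a node on the path to $\Lambda$, where $S'$ is the separator of its parent.

Let $c_\Lambda$ be the product of $w(G',S')$ over this list. Order the maximal cliques $M\supseteq A$ of $\Lambda$. There are at most $\mu$ of them, by Observation 4.2.

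*Accept* a chain in $\mathcal C_{\Lambda,M}$ if $M$ is the first of these cliques that contains all its members, and if its tubes cross every member of $\mathcal R_\Lambda$. Let $\alpha_{\Lambda,M}$ be the fraction accepted.

**Lemma 4.7.** *We have*
$$w(G,A)=\sum_{\Lambda,M}c_\Lambda\,|\mathcal C_{\Lambda,M}|\,\alpha_{\Lambda,M}.\tag{3}$$
*The sum has at most $n\mu$ terms, and each satisfies $c_\Lambda|\mathcal C_{\Lambda,M}|\le w(G,A)$.*

*Proof.* Lemmas 4.3 and 4.6 give the identity. Composing the bijections of Lemma 4.1 along the path to $\Lambda$ gives $c_\Lambda\,w(\Lambda,A)\le w(G,A)$, and hence the inequality. ∎

It remains to sample weak orders. Let $P$ be acyclic on $\{1,\dots,n\}$, numbered so that $u<v$ for every arc $u\to v$. For $0<q<1$, define
$$X=\{x\in\mathbb N^n: x_u\le x_v\text{ for all }u\to v\},\qquad \pi(x)\propto q^{\max x}.$$
Here $0\in\mathbb N$. We write $e_v$ for the $v$th unit vector.

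**Observation 4.8.** *Under $\pi$, the nonempty level sets of $x$ form any given $j$-block weak order extending $P$ with probability proportional to $(q/(1-q))^j$. Given this weak order, $1+\max x$ is a sum of $j$ independent geometric variables on $\{1,2,\dots\}$, each with mean $1/(1-q)$.*

*Proof.* Record the least value plus one and the gaps between consecutive values. These are $j$ arbitrary positive integers, and their sum is $1+\max x$. ∎

In particular, $q=1/2$ gives a uniform weak order.

> **Algorithm 1: Walk$(P,q,T)$**
>
> 1. Set $x=0$.
> 2. Repeat $T$ times: choose a vertex $v$ and a sign uniformly, and let $y=x\pm e_v$. If $y\in X$, replace $x$ by $y$ with probability $\min\{1,q^{\max y-\max x}\}$.
> 3. Return $x$.

> **Algorithm 2: Count$(G,A)$**
>
> 1. If an answer for $(G,A)$ is stored, return it.
> 2. List the terms of (3).
> 3. Estimate each $c_\Lambda$ by calling Count on the pairs in $\mathrm{Sib}(\Lambda)$.
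> 4. Estimate each $|\mathcal C_{\Lambda,M}|$ and each $\alpha_{\Lambda,M}$, using Observation 4.4 and Theorem 3.4(1).
> 5. Substitute the estimates in (3). Store and return the result.

## 5 Time Complexity Analysis

We first analyze Algorithm 1. Let $\nu_t$ be its distribution after $t$ steps, and let $f_t=\nu_t/\pi$. Call $(z,v)$ an *edge* if both $z$ and $z+e_v$ lie in $X$. The walk is reversible, with stationary flow $\pi(z+e_v)/(2n)$ in each direction along this edge.

**Lemma 5.1.** *Two copies of the walk can be coupled so as to preserve $x\le y$. Every $f_t$ is decreasing.*

*Proof.* Use the same vertex, sign and uniform acceptance variable in both copies. The order can be violated only if $x_v=y_v$.

If $y-e_v\in X$, then $x-e_v=x\wedge(y-e_v)\in X$, and both downward moves are accepted. If $x+e_v\in X$, then $y+e_v=y\vee(x+e_v)\in X$. Moreover, $y_v=\max y$ implies $x_v=\max x$, so the upward acceptance probability at $y$ is at least that at $x$. This gives the coupling.

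The transition operator therefore preserves decreasing functions. By reversibility it maps $f_t$ to $f_{t+1}$. Finally, $f_0$ is decreasing because it is supported on the least state. ∎

For $\ell\ge0$, let $I_\ell x$ be obtained by adding $1$ to every coordinate with $x_v\ge\ell$. This inserts an empty level at height $\ell$.

**Lemma 5.2.** *Every bounded decreasing function $f$ on $X$ satisfies*
$$\mathbb E_\pi|f-\mathbb E_\pi f|\le2\sum_{\ell\ge0}\mathbb E_\pi\bigl[f(x)-f(I_\ell x)\bigr].$$

*Proof.* Let $\mathcal F_\ell$ record $\min(x_v,\ell)$ for every $v$, and put $g_\ell=\mathbb E[f\mid\mathcal F_\ell]$. For a vertex set $U$, let $\pi_U$ be the distribution defined like $\pi$ for $P[U]$. It satisfies the FKG condition, because
$$\max(x\vee y)+\max(x\wedge y)\le\max x+\max y.$$

The set $U=\{v:x_v\ge\ell\}$ is determined by $\mathcal F_\ell$. Given $\mathcal F_\ell$, the vector $x_U-\ell$ has law $\pi_U$. Hence so does $(I_\ell x)_U-(\ell+1)$.

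Passing to $\mathcal F_{\ell+1}$ reveals $L=\{v:x_v=\ell\}$, a down-set of $P[U]$. After this, $x_{U\setminus L}-(\ell+1)$ has law $\pi_{U\setminus L}$. This is also the law on $U\setminus L$ obtained by conditioning $\pi_U$ to vanish on $L$. That event is decreasing. So FKG shows that $\pi_{U\setminus L}$ is stochastically below the marginal of $\pi_U$ on $U\setminus L$.

On $L$, the value $\ell$ is below every possible value of $I_\ell x$. Outside $U$, the vectors $x$ and $I_\ell x$ agree. Thus the law of $x$ given $\mathcal F_{\ell+1}$ is stochastically below the law of $I_\ell x$ given $\mathcal F_\ell$. It follows that
$$g_\ell-g_{\ell+1}\le\mathbb E\bigl[f(x)-f(I_\ell x)\mid\mathcal F_\ell\bigr].$$
The right side is nonnegative and the left side has mean zero. Therefore
$$\mathbb E|g_\ell-g_{\ell+1}|\le2\,\mathbb E\bigl[f(x)-f(I_\ell x)\bigr].$$
Now sum over $\ell$, using $g_0=\mathbb E f$ and $g_\ell=f(x)$ for $\ell>\max x$. ∎

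**Lemma 5.3.** *Every bounded decreasing function $f$ on $X$ satisfies*
$$\sum_{\ell\ge0}\mathbb E_\pi\bigl[f(x)-f(I_\ell x)\bigr]\le\frac1q\sum_{\text{edges }(z,v)}(z_v+1)\,\pi(z+e_v)\bigl[f(z)-f(z+e_v)\bigr].$$

*Proof.* Move from $x$ to $I_\ell x$ by raising the required coordinates one at a time, in decreasing lexicographic order of $(x_v,v)$. This key increases along every arc of $P$, so the path stays in $X$. Its first step raises a largest coordinate. Hence each of its edges $(z,v)$ has $\pi(z+e_v)=q\,\pi(x)$.

The edge determines $x$, because the coordinates already raised are exactly those with $(z_u,u)>(z_v,v)$. Also $0\le\ell\le z_v$. So at most $z_v+1$ pairs $(x,\ell)$ use the edge. Write each difference $f(x)-f(I_\ell x)$ as a sum of nonnegative differences along its path, and collect terms. ∎

**Theorem 5.4.** *For every $T\ge1$,*
$$\|\nu_T-\pi\|_{\mathrm{TV}}\le\frac{2n^4}{q(1-q)^2\,T}.$$

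*Proof.* Let $\Phi(x)=\sum_vx_v(x_v+1)/2$. Along an edge $(z,v)$, this function increases by $z_v+1$. The net upward flow along the edge at step $t$ is
$$\frac{\pi(z+e_v)}{2n}\bigl[f_t(z)-f_t(z+e_v)\bigr].$$
The function $f_t$ is decreasing and has finite support. So Lemmas 5.2 and 5.3 give
$$\|\nu_t-\pi\|_{\mathrm{TV}}=\tfrac12\mathbb E_\pi|f_t-1|\le\frac{2n}q\bigl(\mathbb E_{\nu_{t+1}}\Phi-\mathbb E_{\nu_t}\Phi\bigr).$$
The distance does not increase with $t$. Summing over $t<T$ therefore yields
$$T\,\|\nu_T-\pi\|_{\mathrm{TV}}\le\frac{2n}q\,\mathbb E_{\nu_T}\Phi.$$
Coupling with a stationary copy gives $\mathbb E_{\nu_T}\Phi\le\mathbb E_\pi\Phi$. By Observation 4.8,
$$\mathbb E_\pi\Phi\le\frac n2\,\mathbb E_\pi(1+\max x)^2\le\frac{n^3}{(1-q)^2}.\qquad∎$$

*Proof of Theorem 3.4(1).* Contract the strongly connected components. Algorithm 1 with $q=1/2$ and $T\ge16n^4/\varepsilon$ gives an $\varepsilon$-sample.

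For counting we use the method of Jerrum, Valiant and Vazirani (1986). Process the pairs $u,v$ in turn. One of the arcs $u\to v$ and $v\to u$ is respected by at least half of the current weak orders. By sampling, find one that is respected by at least a third. Estimate its fraction within a factor $e^{\pm\varepsilon/n^2}$, and add it to $P$. Polynomially many sufficiently accurate samples make all these steps succeed with probability at least $3/4$.

At the end, the strongly connected components are linearly ordered. If there are $j$ of them, exactly $2^{j-1}$ weak orders remain. Divide this number by the product of the estimated fractions. ∎

Part (2) is proved in Supplementary Section B.

*Proof of Theorem 3.2.* Apply Proposition 3.8, and set $\eta=\varepsilon/(3n^3\mu)$. For each component $\tau$, Algorithm 2 has at most $2n$ distinct calls. In polynomial time we can ensure, with high probability, that all estimates of $|\mathcal C_{\Lambda,M}|$ are within a factor $e^{\pm\eta}$. We can likewise ensure that all empirical acceptance rates are within $\eta$ of $\alpha_{\Lambda,M}$.

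By Lemma 4.7, the errors in the acceptance rates change (3) by at most $n\mu\eta\,w(G,A)$. So with exact values of $c_\Lambda$, one call would be correct within $e^{\pm\theta}$, where $\theta=3n\mu\eta$.

We claim that a call on a node with $r$ leaves is correct within $e^{\pm r\theta}$. The graphs in $\mathrm{Sib}(\Lambda)$ have $r-1$ leaves in total. By induction, each $c_\Lambda$ is correct within $e^{\pm(r-1)\theta}$. All terms of (3) are nonnegative, so the claim follows. Over at most $n$ components, the total error is a factor $e^{\pm n^2\theta}=e^{\pm\varepsilon}$.

To sample, choose $(\Lambda,M)$ with probability proportional to $c_\Lambda|\mathcal C_{\Lambda,M}|$, and draw a chain from $\mathcal C_{\Lambda,M}$. Repeat until a chain is accepted. Only then sample recursively for the pairs in $\mathrm{Sib}(\Lambda)$, and assemble the results by Lemma 4.6.

With exact weights and samples, the output is uniform, and each trial succeeds with probability at least $1/(n\mu)$. Each call uses up one leaf, so there are at most $n^2$ calls over all components. Stop each call after $O(n\mu\log(2n/\varepsilon))$ trials, returning $H^*$ on failure. There are then polynomially many trials in total. Inverse-polynomial accuracy in the weights and samples therefore gives an $\varepsilon$-sample. ∎

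*Proof of Theorem 3.3.* Evaluate (2) with memoization. The clique $A$ is always $\mathrm{pa}(\tau)$ or a separator of the tree, so each component has $O(n^2)$ subproblems.

Consider a prime graph $\Lambda$, including the complete graphs $G[S]$. By Observation 4.2, the common neighbors of $A$ induce a chordal graph. Thus the maximal cliques containing $A$ form a clique tree. Those containing all members of a given chain form a nonempty subtree, which has one more node than edges. Hence
$$w(\Lambda,A)=\sum_{\text{nodes }M}|\mathcal C_{\Lambda,M}|-\sum_{\text{edges }MM'}|\mathcal C_{\Lambda,M\cap M'}|.$$

Splitting creates no new heads. By Observation 4.4 and (1), it now suffices to compute $\Omega_P(m)$ for $1\le m\le n$, where the set $B$ of heads of $P$ has at most $h$ vertices.

For $Y\subseteq B$, let $d(Y)$ count the vertices outside $B$ whose out-neighborhood is nonempty and contained in $Y$. Let $d_0$ count the isolated vertices. An order-preserving map from $B$ to $\{1,\dots,m\}$ is described by the sets $Y_j$ of vertices with value at least $j$. These form a sequence
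$$B=Y_1\supseteq\dots\supseteq Y_{m+1}=\varnothing$$
of sets closed under the arcs of $P[B]$.

A nonisolated vertex outside $B$ has $j$ choices when the least value of its out-neighbors is $j$. Therefore
$$\Omega_P(m)=m^{d_0}\sum_{(Y_j)}\ \prod_{j=1}^m j^{\,d(Y_j)-d(Y_{j+1})}.$$
Dynamic programming over the at most $3^h$ nested pairs of subsets evaluates this sum. All integers have polynomial length. ∎

## 6 Hardness results

We prove Theorem 3.5. Below, $n$ denotes the size of the input to each reduction.

**Exact counting with $k=2$.** Given a poset $P$, make its elements a clique $C$. For each relation $v<u$, add two nonadjacent vertices joined only to $u$ and $v$. For each of these new vertices $x$, put $x\to u$ and $u\to x$ in $\mathcal K$. The graph is chordal and $k=2$.

A closed tube contains $x$ exactly when it contains $u$. So it is determined by its nonempty intersection $Y$ with $C$. If $v\in Y$ and $u\notin Y$, its neighborhood contains both new vertices for $v<u$, which is impossible. Thus $Y$ is upward closed in $P$. Conversely, every nonempty upward closed $Y$ gives a closed tube with neighborhood inside $C$.

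These tubes are compatible exactly when nested. So Proposition 3.8 gives $\#\mathrm{CG}=W(P)$.

Let $P_s$ be $P$ with $s$ isolated elements added. Since $\sum_{m\ge0}\binom mj2^{-m}=2$, equation (1) gives
$$2W(P_s)=\sum_{m\ge0}\Omega_P(m)\,m^s\,2^{-m}.$$
For $s=0,\dots,n$, this is a linear system for the coefficients of $\Omega_P$. Its matrix $\bigl(\sum_m m^{i+s}2^{-m}\bigr)_{s,i}$ is a positive definite moment matrix, computable in polynomial time. The leading coefficient of $\Omega_P$ is $W_n(P)/n!$. We thus recover the number of linear extensions, which is #P-hard to compute.

**Unrestricted classes.** Let $\Gamma$ be a graph with clique number $\omega$. Replace each vertex by a clique of size $L=n+5$, joining two such cliques completely when the original vertices are adjacent. Join all these vertices to a new four-cycle.

The result is prime, has clique number $L\omega+2$, and has at most $2^{n+2}$ maximal cliques. By Proposition 3.8 and Lemma 4.3, its class size is the number of chains of nonempty cliques.

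Let $\beta(j)$ count the chains of nonempty subsets of a $j$-set. It is computable in polynomial time and satisfies $\beta(j+1)\ge2\beta(j)$. The class size lies between $\beta(L\omega+2)$ and $2^{n+2}\beta(L\omega+2)$. So a factor-$2$ approximation determines $\omega$.

For the last two cases, let $\Gamma$ be a loopless digraph, and let $a$ be the largest size of an acyclic set of its arcs. Computing $a$, like computing $\omega$, is NP-hard (Karp, 1972). Put $L=n^4$. In both cases we show that the count lies between $2^{La}$ and $2^{La+O(n^2\log n)}$. For large $n$, a factor-$2$ approximation then determines $a$.

**Required arrows.** Make the vertices of $\Gamma$ a clique $C$. For each arc $(u,v)$, add $L$ vertices $x$ adjacent only to $u$ and $v$, and require $u\to x$. The graph is chordal and $k=2$.

A member of the class induces one of at most $n^n$ weak orders on $C$. Unless it has the arrow $u\to v$, the absence of semi-directed cycles forces $v\to x$ for all these $x$. If it has $u\to v$, at most one of them can satisfy $x\to v$, since there are no complexes. This leaves at most $(L+1)2^L$ choices for each of at most $a$ arcs, proving the upper bound.

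For the lower bound, order $C$ linearly with $a$ forward arcs. For each vertex $x$ of a forward arc, choose $v\to x$ or $v-x$ freely. For the other arcs use $v\to x$. Each choice gives a chain graph with all parents in $C$, and hence with no complex.

**AMP equivalence.** A *triplex* is an induced three-vertex path of the form $p\to r\leftarrow p'$, $p\to r-p'$ or $p-r\leftarrow p'$. Two chain graphs are AMP equivalent exactly when they have the same skeleton and the same paths are triplexes (Andersson, Madigan and Perlman, 2001).

For each vertex $v$ of $\Gamma$, take $v_1\to v_2\leftarrow v_3$. For each arc $(u,v)$, add $L$ vertices $x$ with $u_2\to x\leftarrow v_1$. This is a DAG with triangle-free skeleton.

Every edge lies in a triplex, so in an equivalent graph it keeps its direction or becomes a line. The vertex $u_2$ keeps a parent. So $u_2\to x$ must remain an arrow, as a line would create a new triplex.

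Consider the arcs $(u,v)$ for which some $x-v_1$ is a line. They form an acyclic set, since otherwise there is a semi-directed cycle. The count is therefore at most $3^n2^{n^2}2^{La}$.

Conversely, fix an acyclic set of $a$ arcs. Turn any subset of its $La$ arrows $v_1\to x$ into lines. The result is a chain graph with the same triplexes. ∎

## 7 Conclusion

The chain graphs equivalent to a DAG can be counted exactly in polynomial time. Under any set of forbidden arrows, they can still be approximately counted and sampled in polynomial time. The underlying walk also approximates the order polynomial for $n/\log n\le m\le\mathrm{poly}(n)$. We leave open its true mixing time, and how far below $n/\log n$ that range can be extended.

## References

- S. Andersson, D. Madigan, M. Perlman (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* 28.
- A. Berry, R. Pogorelcnik, G. Simonet (2010). An introduction to clique minimal separator decomposition. *Algorithms* 3.
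- J. Blair, B. Peyton (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*.
- G. Brightwell, P. Winkler (1991). Counting linear extensions. *Order* 8.
- R. Bubley, M. Dyer (1999). Faster random generation of linear extensions. *Discrete Math.* 201.
- M. Carr, S. Devadoss (2006). Coxeter complexes and graph-associahedra. *Topology Appl.* 153.
- S. H. Chan, I. Pak (2023). Linear extensions of finite posets. arXiv:2311.02743.
- M. Dyer, A. Frieze, R. Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.
- M. Dyer, L. Goldberg, C. Greenhill, M. Jerrum (2004). The relative complexity of approximate counting problems. *Algorithmica* 38.
- C. Fortuin, P. Kasteleyn, J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.
- M. Frydenberg (1990). The chain graph Markov property. *Scand. J. Statist.* 17.
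- M. Jerrum, L. Valiant, V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.
- R. Kannan, S. Vempala (1997). Sampling lattice points. *STOC*.
- R. Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- R. Karp, M. Luby, N. Madras (1989). Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.
- A. Karzanov, L. Khachiyan (1991). On the conductance of order Markov chains. *Order* 8.
- S. Lauritzen, T. Richardson (2002). Chain graph models and their causal interpretations. *J. R. Stat. Soc. B* 64.
- S. Lauritzen, N. Wermuth (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* 17.
- C. Meek (1995). Causal inference and causal explanation with background knowledge. *UAI*.
- Y. Peres, P. Winkler (2013). Can extra updates delay mixing? *Comm. Math. Phys.* 323.
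- V. S. Sharma (2023). Counting Markov equivalent directed acyclic graphs consistent with background knowledge. *UAI*; arXiv:2206.06744.
- D. Sonntag, J. Peña, M. Gómez-Olmedo (2015). Approximate counting of graphical models via MCMC revisited. *Int. J. Intell. Syst.* 30.
- M. Studený, A. Roverato, Š. Štěpánová (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* 45.
- K. Tandon (2026). Exact subexponential counting of linear extensions. arXiv:2612.36006.
- R. Tarjan (1985). Decomposition by clique separators. *Discrete Math.* 55.
- S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa (1977). A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6.
- M. Wienöbst, M. Bannach, M. Liśkiewicz (2023). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR* 24.

# Supplementary Material

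## A Proofs omitted from Section 3

**Lemma A.1.** *Let the chain graph $H'$ arise from a chain graph $H$ by directing some lines. Then $H'$ is equivalent to $H$ if and only if the following holds: for each chain component $\tau$ of $H$ and each chain component $\sigma\subseteq\tau$ of $H'$, the set $\mathrm{pa}_{H'}(\sigma)$ is a clique of $G_\tau$.*

*Proof.* Suppose two parents of $\sigma$ are nonadjacent in $G_\tau$. At least one of them lies in $\tau$. A shortest path between them with interior in $\sigma$ is a complex of $H'$. One of its arrows is a line in $H$, so the graphs are not equivalent.

Now assume the condition. The ends of a complex of $H'$ with interior in $\sigma$ are nonadjacent parents of $\sigma$. Both must lie in $\mathrm{pa}_H(\tau)$, so it is also a complex of $H$.

Conversely, take a complex $a\to v_1-\dots-v_j\leftarrow b$ of $H$. Let $\sigma$ be the last component of $H'$, in a topological order, that contains some $v_i$. Take a maximal run of consecutive vertices $v_i$ in $\sigma$. The two vertices flanking the run are nonadjacent parents of $\sigma$. So both lie in $\mathrm{pa}_H(\tau)$, and they are $a$ and $b$. The complex is therefore present in $H'$. ∎

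Fix a chain component $\tau$ of $H^*$. Call a chain graph $F$ with skeleton $H^*[\tau]$ *admissible* if each of its components has a parent set that is a clique of $G_\tau$. Parents in $\mathrm{pa}(\tau)$ are included.

**Lemma A.2.** *Admissible graphs are in bijection with the tubings of $G_\tau$ that avoid $\mathrm{pa}(\tau)$ and contain the tube $\tau$. Under this bijection, an edge is the arrow $v\to u$ exactly when some tube contains $u$ but not $v$.*

*Proof.* Given such a tubing, let $D_v$ be its smallest tube containing $v$. For adjacent $u$ and $v$, the tubes $D_u$ and $D_v$ are nested. Use a line if they are equal, and use $v\to u$ if $D_u\subsetneq D_v$. This is the stated rule, and it creates no semi-directed cycle. The parents of the component of $v$ lie in $N(D_v)$, so the graph is admissible.

Let $\mathrm{de}(v)$ be the set reachable from $v$ along lines and forward arrows. We show that the tubing equals $\{\mathrm{de}(v):v\in\tau\}$, which proves injectivity.

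Every tube $D$ is some $D_v$. Indeed, its maximal proper subtubes in the tubing are pairwise disjoint and nonadjacent, so they cannot cover $D$. Clearly $\mathrm{de}(v)\subseteq D_v$.

For the reverse inclusion, take a shortest path inside $D_v$ from $v$ to any other vertex. If it traverses an arrow backwards, it leaves a tube $D'\subsetneq D_v$. Since $v\notin D'$, it also entered $D'$. The vertices just before and just after this visit lie in the clique $N(D')$, so the path can be shortened. This contradiction gives $D_v=\mathrm{de}(v)$.

For surjectivity, let $F$ be admissible, and let $\sigma$ be the component of $v$. We claim that
$$N(\mathrm{de}(v))\subseteq\mathrm{pa}(\sigma).$$
Take $a\in N(\mathrm{de}(v))$. All its edges into $\mathrm{de}(v)$ are arrows out of $a$. Let $\sigma'$ be the earliest component in $\mathrm{de}(v)$ containing a neighbor of $a$. If $\sigma'\ne\sigma$, then $\sigma'$ has a parent $b\in\mathrm{de}(v)$. Admissibility makes $b$ adjacent to $a$, contradicting the choice of $\sigma'$. This proves the claim.

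So $\mathrm{de}(v)$ is a tube, and every $a\in N(\mathrm{de}(v))\cap\tau$ satisfies $\mathrm{de}(a)\supsetneq\mathrm{de}(v)$.

Suppose that $\mathrm{de}(u)$ meets or is adjacent to $\mathrm{de}(v)$, but is not contained in it. Being connected, it contains such a vertex $a$, and hence contains $\mathrm{de}(v)$. The tubes are therefore compatible. A maximal one has no neighbor in the connected set $\tau$, so it equals $\tau$. The smallest one containing $v$ is $\mathrm{de}(v)$, so this tubing maps to $F$. ∎

*Proof of Proposition 3.8.* Every member of the class keeps the arrows of $H^*$. If one of these is forbidden, the count is zero.

Otherwise, choosing any chain graph on each component $\tau$ gives a chain graph overall. By Lemma A.1, the members of the class correspond to independent choices of admissible graphs. By Lemma A.2, consistency means that all tubes are closed. The tube $\tau$ is $\mathcal K[\tau]$-closed and compatible with all other tubes inside $\tau$, so exactly half of the tubings contain it. This proves the formula. For sampling, add $\tau$ to a uniform tubing and apply Lemma A.2.

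To find $H^*$, repeatedly merge two adjacent chain components, by making the arrows between them lines, whenever the result is an equivalent chain graph. Lemma A.1 tests this in polynomial time. If the current graph is not $H^*$, one of its tubings has a tube other than $\tau$. Deleting that tube performs such a merge. So the procedure reaches $H^*$ after fewer than $n$ merges. ∎

## B Proofs omitted from Section 5

*Proof of Theorem 3.4(2).* Contract the strongly connected components, and write $\Omega=\Omega_P$.

The sequence $\Omega(j)$ is log-concave. This is known (see Chan and Pak, 2023), and follows from FKG as follows. For a uniform order-preserving map into $\{0,\dots,j\}$, avoiding the value $0$ is an increasing event and avoiding $j$ is a decreasing event. Hence $\Omega(j-1)\Omega(j+1)\le\Omega(j)^2$.

Put $q_*=\Omega(m)/\Omega(m+1)$. Equation (1) gives $q_*\le m/(m+1)$. The map $x\mapsto\lfloor x/2\rfloor$ gives
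$$\Omega(m+1)\le2^n\,\Omega\bigl(\lceil(m+1)/2\rceil\bigr).$$
Between these two arguments there are at least $m/2$ successive ratios, each at least $1/q_*$. Thus $q_*\ge4^{-n/m}$.

Draw $x$ from $\pi$ with parameter $q$. Let $J$ be $\max x$ plus an independent geometric variable on $\{1,2,\dots\}$ with mean $1/(1-q)$. The pair $(x,J)$ has probability proportional to $q^J$ whenever $\max x<J$. So, given $J=m$, the map $x$ is uniform among those counted by $\Omega(m)$, for every $q$.

We have $\Pr[J=j]\propto\Omega(j)q^j$, and Observation 4.8 gives $\mathbb EJ\le(n+1)/(1-q)$. At $q=q_*$, log-concavity makes $m$ a most likely value of $J$. Since $J\le2\,\mathbb EJ$ with probability at least $1/2$,
$$\Pr[J=m]\ge\frac1{4\,\mathbb EJ}\ge\frac1{4(n+1)(m+1)}.$$

Let $q_i=(1-\frac1{2m})^i$. Some $i\in\{1,\dots,3n\}$ satisfies $q_i\le q_*\le q_{i-1}$. Replacing $q_*$ by this $q_i$ decreases the normalizing sum. So $\Pr[J=m]$ is multiplied by at least $(q_i/q_*)^m\ge1/2$.

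Choose $i$ uniformly from $\{1,\dots,3n\}$, draw $(x,J)$ with $q=q_i$, and repeat until $J=m$. Each trial succeeds with probability at least $1/(24n(n+1)(m+1))$. Every $q_i$ used satisfies $1/q_i\le8^{n/m}$ and $1/(1-q_i)\le2m$. Theorem 5.4 therefore implements polynomially many trials, to the accuracy required for an $\varepsilon$-sample, within the stated time.

For counting, add arcs as in part (1). When $j$ linearly ordered strongly connected components remain, the number of maps is $\binom{m+j-1}{j}$. ∎
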